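# Joint Phase Transitions of Convex Programs with Multiple Prior Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program that recovers a structured signal in $\mathbb R^n$ from Gaussian measurements passes from failure to success near the statistical dimension of its prior restricted cone. Zhang, Liu and Lei located this transition within $O(\sqrt n)$ measurements, and for a single program this order cannot in general be reduced. We show that programs run on the same measurements can be located relative to one another much more precisely. If prior constraints lower the statistical dimension by $\Delta$, then with probability at least $1-\zeta$ they save $\Delta+O\big(\sqrt{\Delta\log(2/\zeta)}+\log(2/\zeta)\big)$ measurements. This bound depends neither on $n$ nor on the number of constraints, and it holds at all stages simultaneously when the constraints are added one by one. We also prove a joint Gaussian law for the thresholds, with a covariance given by a one-dimensional variational formula. The results are applied to $\ell_2$ norm constraints and to non-negativity constraints.

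## I. Introduction

In a linear inverse problem, a signal must be reconstructed from linear measurements, usually fewer than its dimension. Reconstruction is possible when the signal has structure, such as sparsity or low rank. A standard method minimizes a convex function that favors this structure, and imposes any further knowledge as convex constraints.

With random measurements, such a program undergoes a phase transition. Its probability of success rises from nearly zero to nearly one over a short range of measurement numbers.

In [2], Donoho and Tanner determined the asymptotic transition of $\ell_1$ minimization. In [3], Chandrasekaran *et al.* gave sufficient conditions for general programs in terms of Gaussian width. In [4], Amelunxen *et al.* placed the transition at the statistical dimension $\delta$ of the descent cone, and in [5], McCoy and Tropp bounded the associated variance by $2\min\{\delta,n-\delta\}$. In [6], Goldstein, Nourdin and Peccati obtained a Gaussian profile for the transition, and in [7], Oymak and Tropp proved that its location is universal. In [1, Theorem 1], Zhang, Liu and Lei treated multiple prior constraints. They showed that, at tolerance $\zeta$, the transition lies within $\sqrt{8n\log(4/\zeta)}$ of the statistical dimension of the prior restricted cone. Recently, Fu and Wang [8] proved that conic intrinsic volumes are log-concave. Kabluchko proved that the profile is asymptotically Gaussian exactly when its variance diverges [9], and that circular cones are the least concentrated [10].

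These results describe one program at a time. To assess a prior constraint, however, one compares the programs with and without it on the same data. Subtracting two single-program estimates leaves an error as large as the two transition windows, typically of order $\sqrt n$, and any smaller gain is lost in this error. For regularized regression, estimators sharing a Gaussian design have been analyzed to leading order [11], [12]. We know of no corresponding result on the joint fluctuations of exact recovery thresholds.

In this paper, we prove that the number of measurements saved has its own phase transition, whose window depends only on the change in statistical dimension. As a special case we obtain, up to an absolute constant, the theorem of [1] for arbitrarily many nested programs at once. We then identify the joint Gaussian law of the thresholds, which shows that the new window has the optimal order.

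The proofs deform all the cones by one Brownian motion on the general linear group. This preserves the joint law of the thresholds and narrows each individual transition. An exact differential identity shows that it separates two nearby cones only slowly. The invariance of mean intrinsic volumes under a linear map composed with a random rotation is known from Amelunxen [13], and the diffusion is classical [14]. The strategy is modeled on Eldan's stochastic localization [15] and on martingale proofs of central limit theorems [16]. Our single-cone estimates use ideas from [6] and [9], as indicated where they occur.

Section II formulates the problem and Section III collects background. Section IV states the main results, Section V gives two applications, and Section VI concludes. The proofs of the main results are in the appendices.

## II. Problem Formulation

### A. Linear Inverse Problem

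Let $A\in\mathbb R^{n\times n}$ have independent standard normal entries, and let $A_m$ consist of its first $m$ rows. After $m$ measurements of a fixed signal $x^\star\in\mathbb R^n$, the data are
$$y=A_mx^\star. \tag{1}$$

### B. Convex Optimization Procedure

Let $f_0,\dots,f_k$ be proper convex functions that are finite at $x^\star$. For $0\le j\le k$, program $j$ uses the first $j$ prior constraints:
$$\min f_0(x)\quad\text{s.t.}\quad y=A_mx,\quad f_i(x)\le f_i(x^\star),\ \ 1\le i\le j. \tag{2}$$
It *succeeds* if $x^\star$ is its only solution. Its prior restricted cone is
$$\mathcal C_j=\{u:\ \exists\,t>0,\ f_i(x^\star+tu)\le f_i(x^\star)\text{ for }0\le i\le j\}.$$
These cones are convex, and $\mathcal C_0\supseteq\dots\supseteq\mathcal C_k$. For a convex cone $K$ containing $0$, define its *threshold* by
$$M(K)=\min\{m\ge0:\ K\cap\operatorname{null}(A_m)=\{0\}\}. \tag{3}$$
By [1, Lemma 1], program $j$ succeeds exactly when $m\ge M_j:=M(\mathcal C_j)$. Thus $M_0-M_k$ is the number of measurements saved by the constraints. **All thresholds are computed from the same matrix $A$.**

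## III. Preliminaries

### A. Projections onto Cones

For a closed convex cone $K$, write $x(y)=\Pi_K(y)$, $w(y)=y-x(y)$ and $\Psi(y)=\|x(y)\|^2$. By Moreau's theorem, $y=x+w$ is the unique decomposition with $x\in K$, $w\in K^\circ$ and $\langle x,w\rangle=0$.

The function $\Psi$ is convex with gradient $2x$, and $x$ and $w$ are 1-Lipschitz. The Jacobian $P$ of $x$ exists almost everywhere, is symmetric, and satisfies $0\preceq P\preceq I$. In particular, the difference of two projection maps is 1-Lipschitz. Since $\Pi_K(sx+tw)=sx$ for $s,t\ge0$,
$$Px=x,\qquad Pw=0. \tag{4}$$

### B. Statistical Dimension and Intrinsic Volumes

Let $g\sim N(0,I_n)$. The statistical dimension is $\delta=\delta(K)=\mathbb E\Psi(g)$. For two cones $K_1,K_2$, we attach subscripts to all quantities and set
$$\Delta=\delta_1-\delta_2,\qquad d^2=\mathbb E\|x_1(g)-x_2(g)\|^2.$$
The metric $d$ is studied in [9]. If $K_2\subseteq K_1$, then $\Psi_1-\Psi_2-\|x_1-x_2\|^2=-2\langle w_1,x_2\rangle\ge0$, so
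$$d^2\le\Delta. \tag{5}$$

Let $V$ be the random variable on $\{0,\dots,n\}$ whose law is given by the intrinsic volumes of $K$, and let $\tau^2=\operatorname{Var}V$. The master Steiner formula [5] gives $\mathbb EV=\delta$ and, for $z>0$,
$$\operatorname{Var}\Psi(g)=2\delta+\tau^2,\qquad \mathbb Ez^V=\mathbb E\exp\big(\tfrac12(1-z^{-2})\Psi(g)\big). \tag{6}$$
If $K$ is not a subspace, the Crofton formula [4, (5.10)] gives
$$\mathbb P\{M(K)>m\}=2\,\mathbb P\{V\in\{m+1,m+3,\dots\}\}. \tag{7}$$
For a cone that is not closed, $x,\Psi,\delta,V,\tau$ refer to its closure.

### C. Gaussian Analysis

Let $\xi$ be an independent copy of $g$. For $|\rho|\le1$, put $g_\rho=\rho g+\sqrt{1-\rho^2}\,\xi$ and $U_\rho f(g)=\mathbb E[f(g_\rho)\mid g]$. The operator $U_\rho$ multiplies the Wiener chaos of order $q$ by $\rho^q$. We use the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and the identity
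$$\frac{\mathrm d}{\mathrm d\rho}\mathbb E[f(g)h(g_\rho)]=\mathbb E\langle\nabla f(g),\nabla h(g_\rho)\rangle. \tag{8}$$

**Fact 1.** *Suppose that $\nabla f=2u$, where $u$ is 1-Lipschitz and $\mathbb E\|u(g)\|^2\le\kappa$. Then*
$$\mathbb Ee^{s(f-\mathbb Ef)}\le3e^{\pi^2s^2\kappa}\qquad\text{for }|s|\le1/(2\pi). \tag{9}$$

*Proof.* The Maurey–Pisier inequality [17] bounds the left side by $\mathbb E\exp(\pi^2s^2\|\nabla f\|^2/8)$. We have $\|u\|^2\le2\kappa+2Z^2$, where $Z=\|u\|-\mathbb E\|u\|$. Gaussian concentration gives $\mathbb Ee^{Z^2/4}\le3$. ∎

By Chernoff's bound, an estimate of the form (9), with any absolute constants, bounds the $L^p$ norm of the centered variable by an absolute multiple of $\sqrt{p\kappa}+p$.

### D. Notations

The letter $c$ denotes absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le cb$. The quadratic Wasserstein distance is $\mathcal W_2$. For $\zeta\in(0,1)$, we write
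$$\eta_\zeta(u)=\sqrt{u\log(2/\zeta)}+\log(2/\zeta).$$

## IV. Main Results

Subsection A concerns the concentration of differences of thresholds, and Subsection B their distribution.

### A. Phase Transition of the Number of Measurements Saved

**Theorem 1 (Joint phase transition).** *Consider the programs (2), and let $\delta_j=\delta(\mathcal C_j)$. For every $\zeta\in(0,1)$, each of the following holds with probability at least $1-\zeta$:*
$$\max_{0\le i,j\le k}\big|(M_i-M_j)-(\delta_i-\delta_j)\big|\le c\,\eta_\zeta(\delta_0-\delta_k), \tag{10}$$
$$\max_{0\le j\le k}|M_j-\delta_j|\le c\,\eta_\zeta\big(\min\{\delta_0,\,n-\delta_k\}\big). \tag{11}$$

*Proof.* See Appendix C. ∎

**Remark 1.** Since $|M_j-\delta_j|\le n$, inequality (11) gives the window $c\sqrt{n\log(2/\zeta)}$ of [1, Theorem 1] for all $k+1$ programs at once, with no dependence on $k$. We have not optimized $c$, and for a single program [4], [5], [10] give explicit bounds. Inequality (10) goes below the scale of those results. Each threshold may fluctuate by order $\sqrt n$, but the whole family moves together up to order $1+\sqrt{\delta_0-\delta_k}$.

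Theorem 1 is derived from a statement about two arbitrary cones. It also covers programs with different objectives or unrelated constraints.

**Theorem 2 (Comparison of two programs).** *Let $K_1,K_2$ be convex cones, and put $\omega^2=\min\{d^2+|\Delta|,\ \tau_1^2+\tau_2^2\}$. For all $p\ge2$,*
$$\|M(K_1)-M(K_2)-\Delta\|_{L^p}\le c\,(\omega\sqrt p+p). \tag{12}$$
*Hence $|M(K_1)-M(K_2)-\Delta|\le c\,\eta_\zeta(\omega^2)$ with probability at least $1-\zeta$.*

*Proof.* See Appendix C. ∎

### B. Joint Gaussian Law of the Thresholds

For two convex cones, define
$$\Sigma(K_1,K_2)=\max_{|\rho|\le1}\Big\{\operatorname{Cov}\big(\Psi_1(g),\Psi_2(g_\rho)\big)-2\max\{\delta_1,\delta_2\}\rho^2\Big\}, \tag{13}$$
and put $\sigma^2=\tau_1^2+\tau_2^2-2\Sigma(K_1,K_2)$. This will be the approximate variance of $M(K_1)-M(K_2)$. For nested cones, its order is explicit.

**Proposition 1.** *If $K_2\subseteq K_1$, then*
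$$\tfrac1{12}\min\{\Delta,\tau_1^2+\tau_2^2\}\le\sigma^2\le6\min\{\Delta,\tau_1^2+\tau_2^2\}.$$

*Proof.* See Appendix D-A. ∎

By (5), Theorem 2 therefore holds for nested cones with $\sigma$ in place of $\omega$.

**Theorem 3 (Joint Gaussian law).** *Let $K_-\subseteq K_j\subseteq K_+$ be convex cones for $1\le j\le N$. Put $R=\delta(K_+)-\delta(K_-)$ and $\ell=1+\log n$. Let $\theta\in\mathbb R^N$ satisfy $\sum_j\theta_j=0$, and let $v$ be the positive part of $\sum_{i,j}\theta_i\theta_j\Sigma(K_i,K_j)$. Then*
$$\mathcal W_2\Big(\sum_j\theta_j\big(M(K_j)-\delta(K_j)\big),\ N(0,v)\Big)\le c\,\|\theta\|_1\big(\ell(R+\ell)\big)^{1/4}. \tag{14}$$

*Proof.* See Appendix D-B and D-C. ∎

**Remark 2.** The condition on $\theta$ can be removed by adjoining the cone $\{0\}$, for which $M$, $\delta$ and $\Sigma$ vanish, and taking $K_-=\{0\}$. In particular, fix $N$ and suppose that the matrix $n^{-1}\Sigma(K_i,K_j)$ converges as $n\to\infty$. By the Cramér–Wold theorem, $n^{-1/2}(M(K_j)-\delta(K_j))_{j\le N}$ converges to the centered Gaussian vector with the limiting covariance.

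**Remark 3.** For a nested pair, (14) compares the saving with $N(\Delta,\sigma^2)$. The error is $o(\sigma)$ whenever $\ell(\Delta+\ell)=o(\sigma^4)$. We do not know whether the factor $\ell$ is necessary.

## V. Examples and Applications

We return to the two kinds of constraint considered in [1].

### A. Linear Inverse Problems with $\ell_2$ Norm Constraints

**Corollary 1.** *Let $f_0$ be a norm, $f_1=\|\cdot\|_2$ and $x^\star\ne0$. With probability at least $1-\zeta$,*
$$0\le M_0-M_1\le c\log(2/\zeta).$$

*Proof.* By [1, Proposition 3], $\delta_0-\delta_1\le1/2$. Apply (10). ∎

Thus the number of measurements saved by knowing $\|x^\star\|_2$ has exponential tails, uniformly in the dimension.

### B. Linear Inverse Problems with Non-negativity Constraints

**Corollary 2.** *Fix $\gamma\in(0,1)$. Let $f_0=\|\cdot\|_1$, and let $x^\star$ have $s=\lfloor\gamma n\rfloor\ge4$ nonzero entries. Suppose that $x^\star_1=\dots=x^\star_k=0$ and that the constraints are $x_i\ge0$ for $1\le i\le k$. There are $b_\gamma,b'_\gamma>0$, depending only on $\gamma$, such that $\Delta=\delta_0-\delta_k$ lies in $[b_\gamma k,k/2]$ and*
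$$\mathbb P\{M_0-M_k\ge b_\gamma k/2\}\ge1-2e^{-b'_\gamma k}.$$
*If $n\to\infty$ and $k/\log n\to\infty$, then the quantity $\sigma^2$ for the pair $(\mathcal C_0,\mathcal C_k)$ is of order $k$, and $(M_0-M_k-\Delta)/\sigma$ converges in law to $N(0,1)$.*

*Proof.* Put
$$\psi(t)=\sum_{x_i^\star\ne0}(g_i-t\operatorname{sgn}x_i^\star)^2+\sum_{x_i^\star=0}(|g_i|-t)_+^2.$$
The polar of an intersection of polyhedral cones is the sum of their polars. Computing distances to the polars gives
$$\Psi_0=\min_{t\ge0}\psi(t),\qquad\Psi_k=\min_{t\ge0}\Big\{\psi(t)-\sum_{i\le k}(-g_i-t)_+^2\Big\}.$$
If $t_0$ minimizes $\psi$, it follows that
$$\sum_{i\le k}(-g_i-t_0)_+^2\le\Psi_0-\Psi_k\le\sum_{i\le k}(-g_i)_+^2.$$
The upper bound gives $\Delta\le k/2$.

Next, $t_0\sqrt s\le\|w_0(g)\|\le\|g\|$. Hence $t_0\le|g_i|/2+\|g_{-i}\|/\sqrt s$, where $g_{-i}$ omits coordinate $i$. Jensen's inequality in $g_{-i}$ gives $\Delta\ge b_\gamma k$ with $b_\gamma=\mathbb E(g_1/2-\sqrt{2/\gamma})_+^2$. The probability bound is (10) with $\log(2/\zeta)=b_\gamma'k$ and $b'_\gamma$ small.

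Finally, [6, Theorem 1.3] shows that $\liminf\tau_0^2/\delta_0>0$ for these descent cones. Since $\delta_0\ge\Delta$, Proposition 1 shows that $\sigma^2$ is of order $k$. Theorem 3 gives the limit. ∎

**Remark 4.** For $1\ll k\ll\sqrt n$, the gain is much smaller than the transition window of either program, yet it is realized with probability tending to one. The Gaussian limit also shows that the term $\sqrt{(\delta_0-\delta_k)\log(2/\zeta)}$ in (10) has the optimal order.

## VI. Conclusion

The number of measurements saved by prior constraints concentrates at the decrease in statistical dimension, within a window controlled by that decrease alone. The estimate is uniform along any chain of constraints, and the joint fluctuations are approximately Gaussian with covariance (13). Sharp constants, and the removal of the logarithm from Theorem 3, remain open.

## Appendix A. Estimates for a Single Cone

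**Lemma 1.** *For every convex cone $K$, $M(K)=M(\overline K)$ almost surely. Moreover, $M(K)$ and $V$ can be coupled so that $0\le M(K)-V\le1$.*

*Proof.* If $\overline K$ is a subspace, then $K=\overline K$ and $M=V=\dim K$.

If $K$ is closed and not a subspace, (7) gives $\mathbb P\{V=j\}=\frac12\mathbb P\{M\in\{j,j+1\}\}$ for $j\ge1$. So $V$ has the law of $M$ minus an independent fair $\{0,1\}$ variable, and $\mathbb EM=\delta+\frac12$.

In the remaining case, take increasing finitely generated cones $K^{(j)}\subseteq K$ with dense union. For large $j$ they have the same span as $K$, so they are not subspaces. Since $\delta(K^{(j)})\to\delta(K)$, we get $\mathbb EM(K^{(j)})\to\mathbb EM(\overline K)$. Now use $M(K^{(j)})\le M(K)\le M(\overline K)$. ∎

From now on all cones are closed. Put
$$\mu=\mathbb Ex(g),\qquad Q(r)=\mathbb E\langle x(g),x(g_r)\rangle-r\delta.$$
In the next lemma, the comparison of $\tau^2$ with $\|\mu\|^2$ and the approximation by a subspace are known from [6], [9]. We include their short proofs.

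**Lemma 2.**

1. *For $|r|\le1$, $Q(r)\ge0$ and $\mathbb E\|U_rx-rx\|^2\le6Q(r)$.*
2. *For $0\le r\le1$, $(1-r)^2\|\mu\|^2\le Q(r)\le(1-r)\|\mu\|^2$. Also $\tau^2=4\int_0^1Q$. Hence $\frac43\|\mu\|^2\le\tau^2\le2\|\mu\|^2\le2n$.*
3. *There is a subspace $L$ with $|\delta-\dim L|\le\mathbb E\|x(g)-\Pi_Lg\|^2\le3\tau^2$.*

*Proof.* Let $\alpha_q$ be the squared $L^2$ norm of the chaos of order $q$ of $x$. Then $\alpha_0=\|\mu\|^2$, $\sum_q\alpha_q=\delta$, and
$$\sum_qq\alpha_q=\mathbb E\operatorname{tr}P^2\le\mathbb E\operatorname{tr}P=\mathbb E\langle g,x\rangle=\delta.$$
Thus $\alpha_*:=\alpha_0-\sum_{q\ge2}(q-1)\alpha_q\ge0$, and
$$Q(r)=\sum_q\alpha_q(r^q-r)=(1-r)\Big[\alpha_*+\sum_{q\ge2}\alpha_q\sum_{j=1}^{q-1}(1-r^j)\Big]. \tag{15}$$
The last expression shows that $Q\ge0$ and $Q(r^2)\le4Q(r)$. Since $\mathbb E\|U_rx-rx\|^2=Q(r^2)-2rQ(r)$, part 1 follows.

The two expressions in (15) give, respectively, the upper and lower bounds on $Q$ in part 2. The formula for $\tau^2$ follows from (6) and (8).

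For part 3, let $\lambda_i\in[0,1]$ be the eigenvalues of $\mathbb EP$. They satisfy $\sum\lambda_i=\delta$ and $\sum\lambda_i^2=\alpha_1$. Let $L$ be spanned by the eigenvectors with $\lambda_i\ge\frac12$. Gaussian integration by parts gives
$$\mathbb E\|x-\Pi_Lg\|^2=\sum_i\min\{\lambda_i,1-\lambda_i\}.$$
This sum is at least $|\delta-\dim L|$ and at most $2(\delta-\alpha_1)\le4\alpha_0\le3\tau^2$. ∎

The next proof uses a variant of the exponential change of variables in [9].

**Lemma 3.** *For $p\ge2$, $\|M(K)-\delta\|_{L^p}\lesssim\tau\sqrt p+p$.*

*Proof.* With $L$ as above, put $u(y)=x(y)-\Pi_Ly$ and $G(y)=\Psi(y)-\|\Pi_Ly\|^2$. Then $\nabla G=2u$ and $2\langle x,u\rangle=G+\|u\|^2$.

Let $z=e^s$ and $\lambda=(1-z^{-2})/2$. Absorbing $\exp(\lambda\|\Pi_Lg\|^2)$ into the Gaussian density in (6) gives
$$\mathbb Ez^{V-\dim L}=\mathbb Ee^{\lambda G(\tilde g)},\qquad\tilde g=g+(z-1)\Pi_Lg=(zx+w)-(z-1)u,$$
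where $x,w,u$ are evaluated at $g$.

The convex function $\Psi$ has a 2-Lipschitz gradient, which equals $2zx$ at $zx+w$. Hence, for some $\vartheta\in[0,1]$,
$$\Psi(\tilde g)=z^2\|x\|^2-2z(z-1)\langle x,u\rangle+\vartheta(z-1)^2\|u\|^2.$$
Subtracting $z^2\|\Pi_Lg\|^2$ yields
$$G(\tilde g)=zG(g)-(z-1)\big[z-\vartheta(z-1)\big]\|u\|^2.$$
The bracket is positive and $\lambda(z-1)\ge0$. Therefore $\lambda G(\tilde g)\le\sinh(s)\,G(g)$.

Since $\mathbb EG=\delta-\dim L$, Fact 1 and Lemma 2 give, for $|s|\le1/7$,
$$\mathbb Ee^{s(V-\delta)}\le e^{(\sinh s-s)\mathbb EG}\,\mathbb Ee^{\sinh(s)(G-\mathbb EG)}\le3e^{cs^2\tau^2}.$$
This bounds the moments of $V-\delta$, and Lemma 1 transfers the bound to $M(K)-\delta$. ∎

## Appendix B. Random Linear Deformation of Cones

Fix cones $K_1,K_2$. For $T\in GL(n)$, we regard every quantity attached to $TK_1,TK_2$ as a function of $T$. For a matrix $B$, put
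$$\partial_Bf(T)=\frac{\mathrm d}{\mathrm ds}f(e^{sB}T)\Big|_{s=0}.$$
Let $(S_i)$ be a Frobenius-orthonormal basis of the symmetric matrices, and define
$$|\partial f|^2=\sum_i(\partial_{S_i}f)^2,\qquad\mathcal Lf=\frac12\sum_i\partial_{S_i}^2f.$$

### A. A Differential Identity

**Lemma 4.** *The map $T\mapsto x=\Pi_{TK}(y)$ is locally Lipschitz, with constant proportional to $\|y\|$. If $\Pi_{TK}$ is differentiable at $y$, then*
$$\partial_Bx=(I-P)Bx+PB^{\mathsf T}w,\qquad\partial_B\Psi=2\langle w,Bx\rangle. \tag{16}$$

*Proof.* We may take $T=I$. For invertible $H$, let $y=x_H+w_H$ be the Moreau decomposition for $HK$. The vectors $H^{-1}x_H\in K$ and $H^{\mathsf T}w_H\in K^\circ$ are orthogonal. Hence
$$H^{-1}x_H=\Pi_K(H^{-1}x_H+H^{\mathsf T}w_H).$$
Since $\|x_H\|,\|w_H\|\le\|y\|$, this gives $\|x_H-x\|\lesssim\|H-I\|\,\|y\|$ near $H=I$.

For $H=e^{sB}$, the argument of $\Pi_K$ is $y+s(B^{\mathsf T}w-Bx)+o(s)$. This proves the first formula, and the second follows from (4). ∎

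**Lemma 5.** *Let $\phi\in C^2(\mathbb R^2)$ have polynomially bounded derivatives up to order two. For $|\rho|\le1$, put*
$$f(T)=\mathbb E\,\phi\big(\Psi_1(g),\Psi_2(g_\rho)\big),\qquad a=\langle w_1(g),x_2(g_\rho)\rangle,\qquad b=\langle w_2(g_\rho),x_1(g)\rangle.$$
*Then $f$ is $C^2$ in $T$, and jointly $C^2$ in $(\rho,T)$ for $|\rho|<1$. Writing $\phi_{12}$ for the mixed derivative,*
$$\mathcal Lf=4\,\mathbb E[\phi_{12}\,ab]. \tag{17}$$

*Proof.* *Regularity.* Lemma 4 and dominated convergence allow two differentiations under the expectation. The second derivatives are expectations of expressions that are affine in $P_1(g)$ and $P_2(g_\rho)$, with continuous coefficients of polynomial growth.

When $T'\to T$, the projections converge locally uniformly. Their Jacobians are bounded, so they converge weak-$*$ in $L^\infty$. The second derivatives of $f$ are therefore continuous. For $|\rho|<1$, derivatives in $\rho$ can be placed on the smooth density of $(g,g_\rho)$, and the same argument applies.

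*Reduction to matrix units.* The operator $\sum_B\partial_B\partial_{B^{\mathsf T}}$, summed over an orthonormal basis of all matrices, does not depend on the basis. It is the classical Casimir operator. Complete $(S_i)$ by skew-symmetric matrices. Derivatives of $f$ in those directions vanish identically, because $f(OT)=f(T)$ for orthogonal $O$. Hence, with $B_{ij}$ the matrix units,
$$2\mathcal Lf=\sum_{i,j}\partial_{B_{ij}}\partial_{B_{ji}}f.$$

*Computation.* For either cone, (16), $\partial_Bw=-\partial_Bx$ and (4) give
$$\frac12\sum_{i,j}\partial_{B_{ij}}\partial_{B_{ji}}\Psi=(n-2\operatorname{tr}P)\langle w,x\rangle+w^{\mathsf T}Pw-x^{\mathsf T}(I-P)x=0,$$
$$\sum_{i,j}\partial_{B_{ij}}\Psi\;\partial_{B_{ji}}\Psi=4\langle w,x\rangle^2=0.$$
For the two different cones, $\sum_{i,j}\partial_{B_{ij}}\Psi_1(g)\,\partial_{B_{ji}}\Psi_2(g_\rho)=4ab$. In the chain rule, only the two mixed terms survive, and (17) follows. ∎

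Taking $\phi$ to depend on one variable gives $\mathcal L\,\mathbb E\Psi_i=\mathcal L\,\mathbb E\Psi_i^2=0$. By (6),
$$\mathcal L\delta_i=0,\qquad\mathcal L\tau_i^2=-|\partial\delta_i|^2. \tag{18}$$

### B. Gradient Bounds

Put
$$\nu=1+\tau_1^2+\tau_2^2,\qquad\Gamma(r)=\mathbb E\langle x_1-x_2,\,U_r(x_1-x_2)\rangle.$$
Since $U_r$ is an $L^2$ contraction, $|\Gamma(r)|\le d^2$.

**Lemma 6.** *For $|r|\le1$ and $i=1,2$,*
$$|\partial Q_i(r)|^2\lesssim\nu Q_i(r),\qquad|\partial\Gamma(r)|^2+|\partial\Delta|^2\lesssim\nu d^2,\qquad|\partial\delta_i|\ge\tau_i^2-\tfrac12.$$

*Proof.* Let $S$ be symmetric with Frobenius norm one. By the Poincaré inequality, $x_i$ and $w_i$ have covariance at most $I$. Their means are $\mu_i$ and $-\mu_i$. Hence $\mathbb E\|Sx_i\|^2$ and $\mathbb E\|Sw_i\|^2$ are at most $1+\|\mu_i\|^2\le\nu$, and (16) gives $\mathbb E\|\partial_Sx_i\|^2\le4\nu$. Now
$$\begin{aligned}
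\partial_SQ_i(r)&=2\mathbb E\langle\partial_Sx_i,\,U_rx_i-rx_i\rangle,\\
\partial_S\Gamma(r)&=2\mathbb E\langle\partial_Sx_1-\partial_Sx_2,\,U_r(x_1-x_2)\rangle,\\
\partial_S\Delta&=2\mathbb E\langle Sw_2-Sx_1,\,x_1-x_2\rangle.
\end{aligned}$$
The upper bounds follow from Cauchy–Schwarz and Lemma 2.

For the lower bound, we may assume $\mu_i\ne0$. Take $S=uu^{\mathsf T}$ with $u=\mu_i/\|\mu_i\|$. The variables $\langle u,x_i\rangle$ and $\langle u,w_i\rangle$ sum to a standard normal variable, so their covariance is at most $\frac14$. Thus $\partial_S\delta_i\le\frac12-2\|\mu_i\|^2\le\frac12-\tau_i^2$. ∎

### C. The Diffusion

Let $(\beta^i)$ be independent Brownian motions, also independent of $A,g,\xi$. Define $T_t\in GL(n)$ by the Stratonovich equation
$$\mathrm dT_t=\sum_iS_iT_t\circ\mathrm d\beta^i_t,\qquad T_0=I.$$
For $f\in C^2$, Itô's formula reads
$$\mathrm df(T_t)=\sum_i\partial_{S_i}f(T_t)\,\mathrm d\beta_t^i+\mathcal Lf(T_t)\,\mathrm dt.$$
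In all our uses, $f$, $|\partial f|$ and $\mathcal Lf$ are bounded in $T$, because $\|x(y)\|,\|w(y)\|\le\|y\|$. The stochastic integrals are therefore true martingales. In particular, $\delta_i(T_t)$ is a martingale.

**Lemma 7.** *Let $t>0$ and $p\ge2$.*

1. *For any finite family of cones, $(M(T_tK_j))_j$ and $(M(K_j))_j$ have the same law.*
2. *We have $\|\nu(T_t)\|_{L^p}\lesssim1/t+p$.*
3. *For any cone $K$, $\|M(T_tK)-\delta(T_tK)\|_{L^p}\lesssim\sqrt{p/t}+p$.*

*Proof.* The threshold of $T_tK_j$ for $A$ is the threshold of $K_j$ for $AT_t$. For orthogonal $O$, the matrix $O^{\mathsf T}T_tO$ has the law of $T_t$. Hence $AT_tO=(AO)(O^{\mathsf T}T_tO)$ has the law of $AT_t$. The flag $(\operatorname{null}(A_mT_t))_m$ therefore has the unique orthogonally invariant law, as does $(\operatorname{null}(A_m))_m$. This proves part 1.

For part 2, it suffices to treat $K_2=\{0\}$, so that $\nu=1+\tau_1^2$. By (18) and Lemma 6,
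$$\mathcal L\nu\le-(\nu-\tfrac32)_+^2\le-\nu^2+3\nu,\qquad|\partial\nu|\le4\int_0^1|\partial Q_1(r)|\,\mathrm dr\lesssim\nu.$$
Thus $\mathcal L\nu^p\le-p\nu^{p+1}+cp^2\nu^p$. By Jensen's inequality, $\chi(t)=\|\nu(T_t)\|_{L^p}$ satisfies $\chi'\le-\chi^2+cp\chi$. Comparison with the supersolution $1/t+cp$ proves part 2.

Part 3 follows by applying Lemma 3 conditionally on $T_t$ and then using part 2. ∎

## Appendix C. Proofs of Theorems 1 and 2

In this appendix, $\Delta$ and $d$ without an argument are evaluated at $T=I$.

### A. Stability of the Difference

**Lemma 8.** *For $p\ge2$ and $0\le t\le2/p$,*
$$\|\Delta(T_t)-\Delta\|_{L^p}\lesssim d\sqrt p+p+|\Delta|\sqrt{pt}.$$

*Proof.* Let $Y(T)=\Psi_1(g)-\Psi_2(g)$. For $\rho=1$ we have $b-a=Y$, so $-4ab\le Y^2$. Lemma 5 gives
$$\mathcal L\,\mathbb E|Y-\Delta|^p\le p(p-1)\,\mathbb E\big[|Y-\Delta|^{p-2}Y^2\big].$$
Put $\chi(t)=\|Y(T_t)-\Delta\|_{L^p}$, where the norm is over both $g$ and $T_t$. By Itô's formula and Hölder's inequality,
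$$(\chi^p)'\le p(p-1)\chi^{p-2}(\chi+|\Delta|)^2.$$
Hence $(\chi^2)'\le4p(\chi^2+\Delta^2)$ wherever $\chi>0$. Gronwall's inequality gives
$$\chi(t)^2\le e^{4pt}\chi(0)^2+(e^{4pt}-1)\Delta^2.$$
Fact 1 with $u=x_1-x_2$ gives $\chi(0)\lesssim d\sqrt p+p$. Since $\Delta(T_t)=\mathbb E[Y(T_t)\mid T_t]$, Jensen's inequality completes the proof. ∎

### B. Proof of Theorem 2

Take $t=1/(|\Delta|+p)$. By Lemma 7, $M(K_1)-M(K_2)-\Delta$ has the law of
$$\big[M(T_tK_1)-\delta_1(T_t)\big]-\big[M(T_tK_2)-\delta_2(T_t)\big]+\big[\Delta(T_t)-\Delta\big].$$
Lemmas 7 and 8 bound its $L^p$ norm by $c\big(\sqrt{p(d^2+|\Delta|)}+p\big)$. The alternative bound, with $\tau_1^2+\tau_2^2$, follows from Lemma 3. Markov's inequality with $p=\max\{2,\log(1/\zeta)\}$ gives the probability statement. ∎

### C. Proof of Theorem 1

We prove (10) for any decreasing family of cones, by chaining. Put $R=\delta_0-\delta_k$ and $X_j=M_j-\delta_j$, and let $p\ge4$. By (5) and (12),
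$$\|X_i-X_j\|_{L^p}\lesssim\sqrt{p|\delta_i-\delta_j|}+p. \tag{19}$$
We use that the maximum of $N$ variables has $L^p$ norm at most $N^{1/p}$ times the largest individual norm.

At level $l$, partition $[\delta_k,\delta_0]$ into $2^l$ dyadic intervals. Let $\pi_l(j)$ be the least index $i$ such that $\delta_i$ lies in the same interval as $\delta_j$. Then $\pi_0(j)=0$. Let $l^*\ge0$ be the least integer with $R2^{-l^*}\le p$.

For $1\le l\le l^*$, we have $p<2R2^{-l}$, and there are at most $2^l$ pairs $(\pi_l(j),\pi_{l-1}(j))$. By (19),
$$\Big\|\max_j|X_{\pi_l(j)}-X_{\pi_{l-1}(j)}|\Big\|_{L^p}\lesssim2^{l/4}\sqrt{pR2^{-l}}.$$
The sum over these levels is at most $c\sqrt{pR}$.

Now consider a nonempty interval at level $l^*$, with first and last indices $i$ and $i'$. For $i\le j\le i'$, nesting gives $0\le M_i-M_j\le M_i-M_{i'}$. Hence
$$|X_i-X_j|\le|X_i-X_{i'}|+p.$$
By (19), the maximum of the right side over all such intervals has $L^p$ norm at most $c2^{l^*/4}p\lesssim\sqrt{pR}+p$.

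Altogether, $\|\max_j|X_j-X_0|\|_{L^p}\lesssim\sqrt{pR}+p$. Markov's inequality gives (10). To obtain (11), append $\{0\}$ to the family or prepend $\mathbb R^n$. Both cones satisfy $M=\delta$ almost surely. ∎

## Appendix D. Proofs of Proposition 1 and Theorem 3

### A. The Variational Problem

For two cones, define
$$\begin{aligned}
W(\rho)&=\operatorname{Var}\big(\Psi_1(g)-\Psi_2(g_\rho)\big)-2(1-\rho^2)(\delta_1+\delta_2)\\
&=\tau_1^2+\tau_2^2+2\rho^2(\delta_1+\delta_2)-2\operatorname{Cov}\big(\Psi_1(g),\Psi_2(g_\rho)\big).
\end{aligned} \tag{20}$$
Then $\sigma^2=\min_{|\rho|\le1}\{W(\rho)+2|\Delta|\rho^2\}$. By (8),
$$W'(\rho)=4\rho(\delta_1+\delta_2)-8\mathbb E\langle x_1(g),x_2(g_\rho)\rangle=4(\Gamma-Q_1-Q_2)(\rho). \tag{21}$$
Cauchy–Schwarz gives $W'(-1)\le0\le W'(1)$. Moreover,
$$W''(\rho)=4(\delta_1+\delta_2)-8\mathbb E\operatorname{tr}\big(P_1(g)P_2(g_\rho)\big)\ge0,$$
because $\operatorname{tr}(P_1P_2)\le\operatorname{tr}P_i$. Integrating (21) from $W(0)=\tau_1^2+\tau_2^2$ gives
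$$W(\rho)=4\int_0^\rho\Gamma+4\int_\rho^1(Q_1+Q_2). \tag{22}$$

The chaos expansion and (8) give
$$2\big|\operatorname{Cov}(\Psi_1,U_\rho\Psi_2)\big|\le\sum_{i=1}^2\operatorname{Cov}(\Psi_i,U_{|\rho|}\Psi_i)=\sum_{i=1}^2\Big(4\int_0^{|\rho|}Q_i+2\rho^2\delta_i\Big).$$
Substituting in (20),
$$W(\rho)\ge4\int_{|\rho|}^1(Q_1+Q_2)\ge0. \tag{23}$$

*Proof of Proposition 1.* The choices $\rho=0$ and $\rho=1$ give $\sigma^2\le\tau_1^2+\tau_2^2$ and $\sigma^2\le4d^2+2\Delta\le6\Delta$. For $|\rho|\ge\frac12$, the objective is at least $\Delta/2$. For $|\rho|\le\frac12$, (23) and Lemma 2 bound it below by $(\|\mu_1\|^2+\|\mu_2\|^2)/6\ge(\tau_1^2+\tau_2^2)/12$. ∎

### B. Evolution of the Variational Problem

We show that, along the diffusion, $\sigma^2$ decreases at nearly the rate at which $\Delta(T_t)$ gains quadratic variation. To obtain a smooth function, fix $\epsilon\ge1$ and put
$$h=\sqrt{\Delta^2+\epsilon^2},\qquad J(\rho,T)=W(\rho)+2h\rho^2,\qquad F(T)=\min_{|\rho|\le1}J(\rho,T).$$
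Then $0\le F\le\nu$ and $|F-\sigma^2|\le2\epsilon$.

**Lemma 9.** *The function $F$ is $C^2$. With $\Lambda=\nu(d^2+h)$,*
$$|\partial F|^2\lesssim\Lambda,\qquad\big|\mathcal LF+|\partial\Delta|^2\big|\lesssim\epsilon^2+d^2+\Lambda/\epsilon.$$

*Proof.* Primes denote derivatives in $\rho$. We have $J''\ge4\epsilon$ and $J'(-1)<0<J'(1)$. So the minimizer is unique and interior. For the rest of the proof, $\rho$ denotes this minimizer, and $W'(\rho)=-4h\rho$.

By Lemma 5 and the implicit function theorem, $F$ is $C^2$, and
$$\partial_SF=\partial_SJ,\qquad\mathcal LF=\mathcal LJ-\frac{|\partial J'|^2}{2J''}. \tag{24}$$
On the right sides, derivatives in $T$ are taken with $\rho$ fixed.

*First derivatives.* For $r\in[\rho,1]$, convexity gives $W'(r)\ge-4h$. By (21), $Q_1(r)+Q_2(r)\le d^2+h$. Apply Lemma 6 to (21) and (22), and use $|\partial h|\le|\partial\Delta|$. This gives
$$|\partial J|^2+|\partial J'|^2+|\partial\Delta|^2\lesssim\Lambda. \tag{25}$$
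The first assertion follows, and the last term of (24) is at most $c\Lambda/\epsilon$ in absolute value.

*Second derivatives.* Apply (17) and (18) to the first line of (20). We obtain
$$\mathcal LJ=-8\,\mathbb E[ab]-|\partial\Delta|^2+\rho^2\epsilon^2h^{-3}|\partial\Delta|^2.$$
By (25), the last term is at most $c\Lambda/\epsilon$. Since $\nu\le\Lambda/\epsilon$, it remains to prove
$$|\mathbb E[ab]|\lesssim\epsilon^2+\nu+d^2. \tag{26}$$

*Means of $a$ and $b$.* With $q=\mathbb E\langle x_1(g),x_2(g_\rho)\rangle$, we have $\mathbb Ea=\rho\delta_2-q$ and $\mathbb Eb=\rho\delta_1-q$. Thus $\mathbb Ea+\mathbb Eb=W'(\rho)/4=-h\rho$ and $\mathbb Eb-\mathbb Ea=\rho\Delta$. Consequently,
$$4\,\mathbb Ea\,\mathbb Eb=\rho^2(h^2-\Delta^2)=\rho^2\epsilon^2. \tag{27}$$
This cancellation is the reason for the form of (13).

*Variances of $a$ and $b$.* Let $L$ be the subspace that Lemma 2 provides for the first cone. Put $u_i(y)=x_i(y)-\Pi_Ly$ and $G_i(y)=\Psi_i(y)-\|\Pi_Ly\|^2$. Both maps $u_i$ are 1-Lipschitz, and $\mathbb E\|u_i\|^2\lesssim\nu+d^2$. We have
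$$a=\langle\Pi_{L^\perp}g,u_2(g_\rho)\rangle-\langle u_1(g),\Pi_Lg_\rho\rangle-\langle u_1(g),u_2(g_\rho)\rangle. \tag{28}$$
The third term has variance at most $c(\nu+d^2)$, by the Poincaré inequality in $(g,\xi)$.

For the other two terms, the relation $\langle y,x_i(y)\rangle=\Psi_i(y)$ gives
$$2\langle\Pi_Ly,u_i(y)\rangle=G_i-\|u_i\|^2,\qquad2\langle\Pi_{L^\perp}y,u_i(y)\rangle=G_i+\|u_i\|^2.$$
The right sides have gradients of norm at most $4\|u_i\|$, so their variances are at most $c(\nu+d^2)$. The second inner product in (28) equals
$$\rho\langle u_1(g),\Pi_Lg\rangle+\sqrt{1-\rho^2}\,\langle u_1(g),\Pi_L\xi\rangle,$$
and $\mathbb E\langle u_1(g),\Pi_L\xi\rangle^2\le\mathbb E\|u_1\|^2$. Its variance therefore obeys the same bound. The first inner product is treated likewise, by writing $g$ as $\rho g_\rho$ plus an independent Gaussian vector.

Hence $\operatorname{Var}a\lesssim\nu+d^2$. Exchanging the two cones and the two Gaussian vectors gives the same bound for $b$. Together with (27), this proves (26). ∎

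### C. Proof of Theorem 3

Take $\epsilon=\sqrt{\ell(R+\ell)}$ and $t=1/\epsilon\le1$. First fix a pair from the family, and call it $K_1,K_2$.

Let $R_s=\delta(T_sK_+)-\delta(T_sK_-)$. By (5) and the triangle inequality,
$$d^2(T_s)\le4R_s,\qquad|\Delta(T_s)|\le R_s.$$
For $s\le1$, Lemma 8 gives $\|R_s\|_{L^2}\lesssim R+1$. Lemmas 2 and 7 give $\|\nu(T_s)\|_{L^2}\lesssim\min\{n,1/s\}$. Therefore
$$\mathbb E\int_0^t\Lambda(T_s)\,\mathrm ds\lesssim(R+\epsilon)\int_0^1\min\{n,1/s\}\,\mathrm ds=(R+\epsilon)\ell\le2\epsilon^2. \tag{29}$$

Write $[\Delta]_t=\int_0^t|\partial\Delta|^2(T_s)\,\mathrm ds$ for the quadratic variation of $\Delta(T_s)$, and let $Z_t$ be the martingale part of $F(T_t)$. Itô's formula gives
$$[\Delta]_t-F(I)=Z_t-F(T_t)+\int_0^t\big(\mathcal LF+|\partial\Delta|^2\big)(T_s)\,\mathrm ds.$$
We bound the three terms in turn.

- By Lemma 9 and (29), $\mathbb EZ_t^2\lesssim\epsilon^2$.
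- By Lemma 7, $\mathbb E|F(T_t)|\le\mathbb E\nu(T_t)\lesssim\epsilon$.
- By Lemma 9 and (29), the integral has $L^1$ norm at most $c\big(t\epsilon^2+t(R+1)+\epsilon\big)\lesssim\epsilon$.

Since $|F(I)-\sigma^2|\le2\epsilon$, where $\sigma^2$ is evaluated at $T=I$, we conclude that
$$\mathbb E\big|[\Delta]_t-\sigma^2\big|\lesssim\epsilon. \tag{30}$$

Now consider the martingale $X_s=\sum_j\theta_j\big(\delta(T_sK_j)-\delta(K_j)\big)$. Since $\sum_j\theta_j=0$,
$$[X]_t=-\frac12\sum_{i,j}\theta_i\theta_j[\delta_i-\delta_j]_t,\qquad\sum_{i,j}\theta_i\theta_j\Sigma(K_i,K_j)=-\frac12\sum_{i,j}\theta_i\theta_j\sigma^2(K_i,K_j).$$
Applying (30) to every pair and using $[X]_t\ge0$, we get $\mathbb E|[X]_t-v|\lesssim\|\theta\|_1^2\epsilon$.

By the Dambis–Dubins–Schwarz theorem [18, Ch. V], on a possibly enlarged space $X_t=\beta([X]_t)$, where $\beta$ is a Brownian motion and $[X]_t$ is a stopping time of the underlying filtration. The variable $\beta(v)$ has law $N(0,v)$, and the Itô isometry gives
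$$\mathbb E\big(X_t-\beta(v)\big)^2=\mathbb E\big|[X]_t-v\big|\lesssim\|\theta\|_1^2\epsilon.$$

Finally, by Lemma 7, the variable in (14) has the law of
$$X_t+\sum_j\theta_j\big(M(T_tK_j)-\delta(T_tK_j)\big),$$
and the sum has $L^2$ norm at most $c\|\theta\|_1\sqrt\epsilon$. This proves (14). ∎

## References

[1] H. Zhang, Y. Liu, and H. Lei, "Phase transition of convex programs for linear inverse problems with multiple prior constraints," arXiv:1801.00965, 2018.

[2] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[3] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

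[5] M. B. McCoy and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete Comput. Geom.*, vol. 51, 2014.

[6] L. Goldstein, I. Nourdin, and G. Peccati, "Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula," *Ann. Appl. Probab.*, vol. 27, 2017. Numbering as in arXiv:1411.6265.

[7] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, vol. 7, 2018.

[8] H. Fu and S. Wang, "Log-concavity of conic intrinsic volumes," arXiv:2607.17278, 2026.

[9] Z. Kabluchko, "Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones," arXiv:2611.39126, 2026.

[10] Z. Kabluchko, "Extremal properties of circular cones," arXiv:2612.27645, 2026.

[11] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, 2021.

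[12] M. Celentano and A. Montanari, "CAD: Debiasing the Lasso with inaccurate covariate model," arXiv:2107.14172, 2021.

[13] D. Amelunxen, "Measures on polyhedral cones: Characterizations and kinematic formulas," arXiv:1412.1569, 2014.

[14] J. R. Norris, L. C. G. Rogers, and D. Williams, "Brownian motions of ellipsoids," *Trans. Amer. Math. Soc.*, vol. 294, 1986.

[15] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[16] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, vol. 48, 2020.

[17] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[18] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
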